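\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmarginratio=1:1]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bg}{\mathbf g}
\newcommand{\bq}{\mathbf q}
\newcommand{\bn}{\mathbf n}
\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\Vh}{\widehat{\mathbf V}}
\newcommand{\Vt}{\widetilde{\mathbf V}}
\newcommand{\lo}{\underline s}
\newcommand{\up}{\overline s}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}

\title{Limits of local stabilizations in BDDC preconditioners for divergence free virtual elements with hanging nodes}
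\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Virtual Element Method (VEM) accepts hanging nodes and leaves its user free to choose a stabilization. We determine how far this freedom can reduce the dependence on the degree $k$ of the BDDC preconditioner of Bevilacqua and Scacchi for the two-dimensional Stokes equations. We consider multiplicity scaling and square subdomains meshed alternately with squares of side $h$ and $2h$. The boundary part of the stabilization may be any sum of weighted $L^2$ norms of the trace and of its tangential derivatives up to a fixed order $r$, where the weights are arbitrary measures of mass polynomial in $k$. The part acting on the interior moments is arbitrary. We prove that the condition number is at least $ck^{1/4}$ if $r=0$, the case of diagonal stabilizations, and at least $ck^{1/8}$ for every $r\ge1$. The bounds persist if the coarse space of vertices and edge averages is enriched by fewer than $H/(4h)$ constraints per subdomain edge, where $H$ is the subdomain size. Both exponents are optimal on these meshes: explicit stabilizations of orders zero and one attain them up to the factor $(1+\log(Hk^2/h))^2$, and up to a constant for two subdomains.
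\end{abstract}

\section{Introduction}

Balancing domain decomposition by constraints (BDDC) \cite{Do} preconditions an interface problem by solving subdomain problems, coupled through a few primal unknowns, and averaging their solutions. Li and Widlund \cite{LW} developed it for the Stokes equations with discontinuous pressures. The usual condition number bound is a squared logarithm, and Brenner and Sung \cite{BrS} showed that bounds of this form are sharp for classical substructuring methods for scalar finite elements.

The Virtual Element Method (VEM) \cite{basic} works on general polygons, and treats a hanging node as an ordinary vertex with a flat angle. Its bilinear form is the sum of a polynomial consistency term and a stabilization. Common stabilizations are the Euclidean product of the degrees of freedom, known as dofi-dofi \cite{basic}, its diagonally weighted versions \cite{BDR}, scaled $L^2$ products on the element boundary \cite{CMM,MBM}, and products of tangential derivatives \cite{WRR,BLR}. The bounds on the stability constants in \cite{CMM} deteriorate with the degree $k$, although experiments indicate a milder dependence; see \cite{Ma18} and the survey \cite{Ma23}.

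BDDC for scalar VEM was analyzed by Bertoluzza, Pennacchio and Prada \cite{BPP}. For the divergence free Stokes elements of \cite{BLV}, Bevilacqua and Scacchi \cite{BS} proved that the condition number satisfies
\begin{equation}\label{known}
\kappa\le C\tilde\beta^{-2}\Big(1+\log\frac{Hk^2}{h}\Big)^2 ,
\end{equation}
where $H$ is the subdomain size, $h$ the mesh size and $\tilde\beta$ the inf-sup constant. Three-dimensional problems and adaptive coarse spaces were treated in \cite{BDZS,BKL}, and overlapping Schwarz methods for high order discretizations in \cite{BKLW}. The constant in \eqref{known} contains the stability constants of the VEM, and \cite{BS} does not assert that it is independent of $k$. One may hope that a good choice of weights in one of the stabilizations above makes it so.

The contribution of the present article is to show that this fails in the presence of hanging nodes, and to find the best powers of $k$ that can be reached. We call a stabilization \emph{local of order $r$} if its boundary part is a sum of squared tangential derivatives of order at most $r$, integrated against nonnegative measures of mass polynomial in $k$ (Assumption \ref{local}). On square meshes with a $2:1$ refinement across the interface, and for the scaling and the vertex and edge constraints of \cite{BS}, we obtain
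\begin{center}
\begin{tabular}{c|c|c}
order & every local stabilization & an explicit local stabilization\\ \hline
$r=0$ & $\kappa\ge ck^{1/4}$ & $\kappa\le Ck^{1/4}(1+\log(Hk^2/h))^2$\\
$r\ge1$ & $\kappa\ge ck^{1/8}$ & $\kappa\le Ck^{1/8}(1+\log(Hk^2/h))^2$
\end{tabular}
\end{center}
Thus one tangential derivative halves the exponent, and further derivatives gain nothing. The lower bounds do not follow from poor stability constants, since BDDC sees only Schur complements and is unaffected when all of them are multiplied by the same factor. To our knowledge, no lower bound valid for this whole class of stabilizations has appeared before.

The proof compares the two sides of the interface within a distance of order $h/k$ from a hanging node. There the discrete traces contain frequencies up to $k^{3/2}/h$, while the polynomials of the large element resolve only those up to $k/h$. In between, the stabilization has to imitate the symbol $|\xi|$ of a Schur complement. A constant can do this only up to a factor $k^{1/4}$, and a positive combination of even powers of $\xi$ only up to a factor $k^{1/8}$. On the small elements, incompressibility makes the energy of our test traces essentially independent of the stabilization, so the mismatch cannot be repaired from that side.

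Sections 2 and 3 present the continuous and discrete problems, and Section 4 the meshes and the preconditioner. We prove the lower bounds in Section 5 and the upper bounds in Section 6. Section 7 contains the conclusions.

\section{Continuous problem}

Let $\Omega\subset\mathbb R^2$ be a rectangle. The Stokes problem with unit viscosity asks for $\bu\in[H^1_0(\Omega)]^2$ and $p\in L^2_0(\Omega)$ such that
\begin{equation}\label{stokes}
\int_\Omega\nabla\bu:\nabla\bv+\int_\Omega p\dv\bv=\int_\Omega\mathbf f\cdot\bv,\qquad \int_\Omega q\dv\bu=0
\end{equation}
for all $(\bv,q)$ in the same spaces. We use standard Sobolev notation. On a curve $\gamma$ we use the scale invariant seminorm and norm
\[
|u|_{1/2,\gamma}^2=\int_\gamma\int_\gamma\frac{|u(x)-u(y)|^2}{|x-y|^2},\qquad
\|u\|_{1/2,\gamma}^2=|u|_{1/2,\gamma}^2+|\gamma|^{-1}\|u\|_{0,\gamma}^2 .
\]
Recall that data $\bg$ with zero net flux on the boundary of a square $D$ have a divergence free extension with $|\bu|_{1,D}\le C|\bg|_{1/2,\partial D}$.

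\section{Virtual element discretization}

Let $k\ge2$ and let $K$ be a polygon. We write $\mathbb B_k(\partial K)$ for the continuous functions on $\partial K$ that are polynomials of degree at most $k$ on each edge, and set
\[
\mathbf W^K=\{\bv\in[H^1(K)]^2:\ \bv|_{\partial K}\in[\mathbb B_k(\partial K)]^2\}.
\]
Let $G_{k-2}^\perp$ be the $L^2(K)$-orthogonal complement of $\nabla\PP_{k-1}$ in $[\PP_{k-2}]^2$. The reduced velocity space of \cite{BLV}, which is the one used in \cite{BS}, is
\[
\Vh^K=\{\bv\in\mathbf W^K:\ \dv\bv\in\PP_0,\ \ \Delta\bv+\nabla s\in G_{k-2}^\perp\text{ for some }s\in L^2(K)\}.
\]
The trace and the moments against $G^\perp_{k-2}$ are unisolvent for $\Vh^K$. Pressures are constant on each element.

\subsection{Discrete problem}

Define $\Pi:\mathbf W^K\to[\PP_k]^2$ by $\int_K\nabla(\bv-\Pi\bv):\nabla\bq=0$ for all $\bq\in[\PP_k]^2$ and $\int_K(\bv-\Pi\bv)=0$. The discrete problem is \eqref{stokes} on the assembled spaces, with an approximate load and with the first integral replaced by the sum of the forms
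\[
a_h^K(\bv,\bv)=|\Pi\bv|_{1,K}^2+\cS^K(\bv-\Pi\bv).
\]
The stabilization $\cS^K$ is a nonnegative quadratic form of the trace and of the \emph{interior moments}
\[
\int_K\bv\cdot\bq\quad(\bq\in[\PP_{k-2}]^2),\qquad \int_Kq\dv\bv\quad(q\in\PP_{k-1}).
\]
As usual, we require that the constants are the only elements of $\Vh^K$ with $a_h^K(\bv,\bv)=0$.

We call an $H^1$ field on a union of elements \emph{admissible} if it is divergence free and belongs to $\mathbf W^K$ on each element. Its \emph{energy} is $\sum_Ka_h^K(\bv,\bv)$. The virtual function with the same traces and the same moments against $G_{k-2}^\perp$ is also divergence free. By integration by parts it has the same interior moments and the same projections, and hence the same energy. Minimizing the energy over admissible fields or over divergence free virtual functions therefore gives the same result.

\subsection{Local stabilizations}

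\begin{ass}\label{local}
There are an integer $r\ge0$ and a number $A>0$, independent of $k$, such that
\[
\cS^K(\bv)=\sum_{e\subset\partial K}\ \sum_{l=1}^2\ \sum_{j=0}^r h^{2j}\int_e|\partial_s^jv_l|^2\,d\mu^{K,e}_{j,l}+\cS^K_0(\bv).
\]
Here $\partial_s$ is the derivative along the edge $e$, the $\mu_{j,l}^{K,e}$ are nonnegative measures on the closed edge of mass at most $k^A$, and $\cS_0^K$ is any nonnegative quadratic form of the interior moments.
\end{ass}

The measures and $\cS_0^K$ may depend in any way on $k$, on the element and on the rest of the mesh. Atomic measures with $r=0$ give all diagonal stabilizations with polynomially bounded boundary weights, for any choice of nodes and of moment basis. Multiples of arclength give the $L^2$ forms of \cite{CMM,MBM} for $r=0$, and the form of \cite{WRR} for $r=1$. We put
\[
\gamma_0=\tfrac14,\qquad \gamma_r=\tfrac18\quad(r\ge1).
\]

\section{Construction of the BDDC preconditioner}

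\subsection{Domain decomposition}\label{mesh}

Let $\Omega$ be a rectangular array of $N\ge2$ squares $\Omega_i$ of side $H$, colored like a chessboard, and let $H/(2h)$ be a positive integer. White subdomains are divided into squares of side $h$, and black ones into squares of side $2h$. The interface $\Gamma$ is the union of the common sides $\Gamma_{ij}$ of neighboring subdomains. If a black element has a side on $\Gamma$, the midpoint of that side is one of its vertices, called a hanging node. These meshes satisfy the regularity assumptions (A1)--(A3) of \cite{BS} with absolute constants.

\subsection{Interface spaces}

Let $\mathbf V_\Gamma^{(i)}$ be the space of discrete velocity traces on $\partial\Omega_i$ that vanish on $\partial\Omega$. Eliminating the interior velocities and the pressures of zero mean on $\Omega_i$ gives the Schur complement $S_\Gamma^{(i)}$. For $\bg\in\mathbf V_\Gamma^{(i)}$ with zero net flux,
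\[
s_i(\bg):=\bg^TS_\Gamma^{(i)}\bg
\]
is the least energy of an admissible field on $\Omega_i$ with trace $\bg$.

\begin{ass}\label{primal}
The primal unknowns are both velocity components at the cross points and the normal flux through each $\Gamma_{ij}$. They may also include the tangential mean on $\Gamma_{ij}$, and further linear functionals of the trace on $\Gamma_{ij}$, which we call \emph{additional constraints}.
\end{ass}

Without additional constraints we recover the two coarse spaces of \cite[Section 6]. Let $\Vt_\Gamma\subset\prod_i\mathbf V_\Gamma^{(i)}$ consist of the tuples whose primal unknowns agree, and let $\Vh_\Gamma$ consist of those that agree on all of $\Gamma$. The benign subspaces $\Vt_{\Gamma,B}$ and $\Vh_{\Gamma,B}$ are defined by zero net flux through every $\partial\Omega_i$. We equip them with the inner product $s$ of the quadratic form $\sum_is_i(\bw^{(i)})$.

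\subsection{BDDC preconditioner}

Let $\widehat S$ and $\widetilde S$ be the saddle-point interface operators on $\Vh_\Gamma\times Q_0$ and $\Vt_\Gamma\times Q_0$, where $Q_0$ contains the pressures that are constant on each subdomain. With multiplicity scaling, the average $E_D:\Vt_\Gamma\to\Vh_\Gamma$ is
\[
E_D\bw=\tfrac12(\bw^{(i)}+\bw^{(j)})\quad\text{on }\Gamma_{ij}.
\]
Since the fluxes are primal, $E_D$ projects $\Vt_{\Gamma,B}$ onto $\Vh_{\Gamma,B}$. The preconditioner of \cite{LW,BS} is $M^{-1}=\widetilde R_D^T\widetilde S^{-1}\widetilde R_D$ with $\widetilde R_D^T=\operatorname{diag}(E_D,I)$. We denote by $\kappa$ the ratio of the extreme eigenvalues of $M^{-1}\widehat S$ on $\Vh_{\Gamma,B}\times Q_0$. The following identity is standard; compare \cite{LW,MS}.

\begin{lemma}\label{norm}
$\displaystyle\kappa=\max_{0\ne\bw\in\Vt_{\Gamma,B}}\frac{s(E_D\bw,E_D\bw)}{s(\bw,\bw)}$.
\end{lemma}

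\begin{proof}
Let $\bu\in\Vh_{\Gamma,B}$. The velocity $\bw$ of $\widetilde S^{-1}\widetilde R_D\widehat S(\bu,p_0)$ is benign. When we test its equation with $\bz\in\Vt_{\Gamma,B}$, both pressure terms vanish and $s(\bw,\bz)=s(\bu,E_D\bz)$. Hence $M^{-1}\widehat S$ acts on the velocities as $E_DE_D^*$. As $E_D$ is a projection onto $\Vh_{\Gamma,B}$, the eigenvalues of this operator are at least $1$, and the largest is $\|E_D\|^2$. The vectors $(\mathbf 0,p_0)$ are eigenvectors with eigenvalue $1$ \cite{LW,BS}.
\end{proof}

If there is a cross point or a primal tangential mean, then $1$ is also an eigenvalue on the velocities. Indeed, in this case $\dim\ker E_D<\dim\Vh_{\Gamma,B}$, and every $\bu\in\Vh_{\Gamma,B}$ orthogonal to $\ker E_D$ satisfies $E_D^*\bu=\bu$.

\section{Theoretical estimates}

We use three classical facts. First, if $p\in\PP_k$ and $\|p\|_\infty$ is its maximum norm on $[-1,1]$, the inequalities of Markov and Bernstein give
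\begin{equation}\label{MB}
\|p'\|_\infty\le k^2\|p\|_\infty,\qquad |p^{(j)}(x)|\le C_jk^j\|p\|_\infty\quad(|x|\le\tfrac12).
\end{equation}
Second, an entire function $P$ of exponential type $\tau$ that is bounded on $\mathbb R$ satisfies $\sup_{\mathbb R}|P'|\le\tau\sup_{\mathbb R}|P|$ \cite[Chapter 11]{Boas}. Third, a continuous piecewise polynomial $u$ of degree $k$ on a uniform partition of an interval $I$ into $n$ cells satisfies \cite{BCMP,Ai}
\begin{equation}\label{sob}
(\osc_Iu)^2\le C(1+\log(nk^2))\,|u|_{1/2,I}^2 ,
\end{equation}
where $\osc_Iu=\max_Iu-\min_Iu$.

In this section the constants depend only on $r$ and $A$. The lemmas are stated for $k$ larger than such a constant.

Fix a hanging node. After a translation, a rotation and a scaling to $h=1$, it is the origin, the black element is $K=(-1,1)\times(-2,0)$, and the white elements are $K_+=(0,1)^2$ and $K_-=(-1,0)\times(0,1)$. We identify their common boundary $\Sigma$ with $[-1,1]$. We write $\mu_j$ for the measures of $\cS^K$ that act on the first component on the two edges of $\Sigma$.

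Let $\mathcal F$ be the space of continuous functions $f$ on $\Sigma$ that are polynomials of degree at most $k$ on each half and satisfy $f(\pm1)=0$ and $\int_\Sigma f=0$. Let $\lo_b(f)$ be the least energy of an admissible field on $K$ that equals $(f,0)$ on $\Sigma$. Let $\up_b(f)$ be the least energy when the field must also vanish on the rest of the boundary. Define $\lo_w$ and $\up_w$ in the same way on the rectangle formed by $K_+$ and $K_-$. The \emph{mismatch} at the node is
\begin{equation}\label{rho}
\rho=\max\Big\{1,\ \max_{0\ne f\in\mathcal F}\frac{\lo_b(f)}{\up_w(f)},\ \max_{0\ne f\in\mathcal F}\frac{\lo_w(f)}{\up_b(f)}\Big\}.
\end{equation}

A quantity is \emph{negligible} if it is $O(k^{-L})$ for every $L$, uniformly in the parameters of the constructions below. A function is negligible if its $C^{r+3}$ norm on each half of $\Sigma$ is. We first record which functions the polynomials on a single edge can resolve.

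\begin{lemma}\label{approx}
Let $0<\lambda\le a\le\frac12$ and $0\le\xi\le k^{3/2}$ satisfy $\sqrt a/\lambda\le k^{3/4}$ and $\xi\sqrt a\le k/4$. Let $B\in C^\infty[0,1]$ vanish on $[a,1]$, with $|B^{(j)}|\le C_j\lambda^{-j}$ for all $j$. Then $G(x)=B(x)\cos(\xi x+\varphi)$ differs on $[0,1]$ by a negligible function from a polynomial of degree at most $k/2$. The polynomial can be chosen with the same derivatives of orders $0,1,2$ as $G$ at both endpoints.
\end{lemma}

\begin{proof}
Put $x=\sin^2(\theta/2)$. On the support of $B$ we have $|x'(\theta)|\le\sqrt a$, and all derivatives of $x$ are bounded by $1$. Since $\lambda^{-1}\le(\sqrt a/\lambda)^2$, the chain rule gives $|\partial_\theta^jB|\le C_jk^{3j/4}$. The $n$-th Chebyshev coefficient of $G$ is a combination of the integrals $\int_{-\pi}^\pi Be^{i\psi}\,d\theta$ with $\psi=\pm\xi x(\theta)-n\theta$. For $n>k/2$, on the support of $B$,
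\[
|\psi'|\ge n/2,\qquad |\psi^{(j)}|\le\xi\le4k^{1/2}|\psi'|\quad(j\ge2).
\]
Integrating by parts $j$ times with $e^{i\psi}=(i\psi')^{-1}\partial_\theta e^{i\psi}$, we bound the coefficient by $C_j(k^{3/4}/n)^j$. By Markov's inequality the $C^{r+3}$ norm of the $n$-th Chebyshev polynomial is at most $Cn^{2r+6}$. Hence the part $n>k/2$ of the series is negligible. A negligible polynomial of degree five corrects the endpoint derivatives.
\end{proof}

We now define the test traces. Let $\eta=10^{-3}$ and $\ell=\eta/k$. For integers $1\le m\le k^{1/8}$ let $I_m=[(m-1)\ell,m\ell]$, let $J_m$ be its closed middle third, and put
\begin{equation}\label{xim}
\xi_m=\frac{k^{3/2}}{4\sqrt m}\ge\frac14k^{23/16}.
\end{equation}
Fix $b\in C_c^\infty(0,1)$ with $b=1$ on $[\frac13,\frac23]$, and let $b_I$ be its affine copy on an interval $I$. We use two kinds of functions $G$, each with a frequency $\omega$:
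\begin{itemize}
\item the \emph{packets} $G=b_I\cos(\omega x+\varphi)$, where $I\in\{I_m,J_m\}$ and $k^{9/8}\le\omega\le\xi_m$;
\item the \emph{dipole} $G=b_{I_1}-b_{I_2}$, for which we set $\omega=k$.
\end{itemize}
The dipole has zero mean. For a packet and $q\in\PP_k$, \eqref{MB} gives $|(b_Iq)^{(j)}|\le C_jk^j\|q\|_\infty$. Integrating by parts $j$ times we obtain
\begin{equation}\label{orth}
\Big|\int_\Sigma Gq\Big|\le C_j(k/\omega)^j\|q\|_\infty\le C_jk^{-j/8}\|q\|_\infty .
\end{equation}
In particular the mean of a packet is negligible.

Apply Lemma \ref{approx} with $\lambda=|I|$ and $a=m/k$ to a packet, and with $\lambda=\ell$, $a=2/k$, $\xi=0$ to the dipole. Remove the mean with a negligible multiple of $x^3(1-x)^3$, and extend the result by zero to $[-1,0]$. This gives $f_G\in\mathcal F$, of degree at most $k/2$, such that $f_G-G$ is negligible, $f_G=f_G'=f_G''=0$ at $0$ and $1$, and
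\begin{equation}\label{fG}
\|f_G^{(j)}\|_{0,\Sigma}^2\le C\omega^{2j}/k\qquad(0\le j\le3).
\end{equation}
For negative $m$ we reflect all these objects in the origin and set $\xi_m=\xi_{|m|}$. The next two lemmas hold for them by symmetry.

After a negligible correction, a packet is invisible to everything in the black element except the boundary measures.

\begin{lemma}\label{black}
For every packet $G$ on an interval $I$ there is $\tilde f_G\in\mathcal F$ such that $\tilde f_G-G$ is negligible and
\[
\up_b(\tilde f_G)\le C\sum_{j=0}^r\omega^{2j}\mu_j(I)+1 .
\]
\end{lemma}

\begin{proof}
Choose $q\in\PP_{k-1}$ such that $\tilde f_G=f_G-(1-|x|)q$ is orthogonal to $\PP_{k-1}$ on $\Sigma$. Then $\tilde f_G\in\mathcal F$. By Markov's inequality, $|q|\ge\frac12\|q\|_\infty$ on an interval of length $1/(2k^2)$. Therefore
\[
ck^{-4}\|q\|_\infty^2\le\int_\Sigma(1-|x|)q^2=\int_\Sigma f_Gq .
\]
By \eqref{orth}, $\|q\|_\infty$ is negligible, and by \eqref{MB} so is $\tilde f_G-G$.

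Let $\bv\in\Vh^K$ have trace $(\tilde f_G,0)$ on $\Sigma$, zero trace elsewhere and zero moments against $G_{k-2}^\perp$. Since $\bv\cdot\bn=0$ on $\partial K$, the field is divergence free and orthogonal to all gradients. So all its interior moments vanish. For $\bq\in[\PP_k]^2$,
\[
\int_K\nabla\bv:\nabla\bq=-\int_K\bv\cdot\Delta\bq+\int_\Sigma\tilde f_G\,\partial_yq_1=0 .
\]
Thus $\Pi\bv=0$ and $a_h^K(\bv,\bv)=\sum_j\int_\Sigma|\tilde f_G^{(j)}|^2d\mu_j$. The function $G$ is supported in $I$ and satisfies $|G^{(j)}|\le C\omega^j$. The contribution of $\tilde f_G-G$ is negligible, because the masses are at most $k^A$.
\end{proof}

\begin{lemma}\label{white}
For any stabilization of the white elements, $\up_w(f_G)\le C\omega/k$ for the packets and for the dipole, and $\lo_w(\tilde f_G)\ge c\,\omega/k$ for the packets.
\end{lemma}

\begin{proof}
Write $f=f_G$. Let $\chi$ be smooth, equal to $1$ near $0$ and zero on $[1,\infty)$. Apply Lemma \ref{approx} to $y\chi(\omega y)$, with $a=\lambda=1/\omega$ and $\xi=0$. We obtain a polynomial $\zeta$ of degree at most $k/2$ with
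\[
\zeta(0)=\zeta(1)=\zeta'(1)=0,\quad\zeta'(0)=1,\quad\|\zeta^{(j)}\|_{0,(0,1)}^2\le C\omega^{2j-3}\quad(j=0,1,2).
\]
The field $(f(x)\zeta'(y),-f'(x)\zeta(y))$ is divergence free and belongs to $[\PP_k]^2$. It equals $(f,0)$ on the bottom of $K_+$ and vanishes on the other three sides. We extend it by zero to $K_-$. The stabilization does not act on polynomials, so by \eqref{fG} its energy is
\[
\|f''\|_0^2\|\zeta\|_0^2+2\|f'\|_0^2\|\zeta'\|_0^2+\|f\|_0^2\|\zeta''\|_0^2\le C\omega/k .
\]

For the lower bound take $\bq=\nabla(f'(x)\zeta(y))\in[\PP_k]^2$. This field vanishes on the same three sides, and the same computation gives $|\bq|_{1,K_+}^2\le C\omega^3/k$. Since $\nabla\bq$ is symmetric, the integration by parts that underlies Korn's first inequality yields
\[
\int_{K_+}\nabla\bv:\nabla\bq=\int_{K_+}\dv\bv\,\dv\bq+\sum_{i,j}\int_{\partial K_+}v_i\,(n_j\partial_i-n_i\partial_j)q_j .
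\]
The boundary term contains only tangential derivatives of $\bq$. If $\bv$ is admissible and equals $(\tilde f_G,0)$ on $\Sigma$, it follows that
\[
\int_{K_+}\nabla\Pi\bv:\nabla\bq=\int_{K_+}\nabla\bv:\nabla\bq=-\int_0^1\tilde f_Gf'' .
\]
Up to a negligible error this is $\|f'\|_0^2$. It is at least $c\,\omega^2/k$, because $G=\cos(\omega x+\varphi)$ on an interval of length at least $\ell/9$ and $\omega\ell\to\infty$. The Cauchy--Schwarz inequality now gives $|\Pi\bv|_{1,K_+}^2\ge c\,\omega/k$.
\end{proof}

A single polynomial on $\Sigma$ cannot follow the dipole, even at one freely chosen point in each $J_m$. The proof is the classical sampling argument based on Bernstein's inequality.

\begin{lemma}\label{sample}
Let $G$ be the dipole. There is no $p\in\PP_k$ with $\|p\|_\infty\le k^{1/4}$ for which one can find points $x_m\in J_m$ such that
\[
|p(x_m)-G(x_m)|\le\tfrac14|m|^{1/4}\qquad(1\le|m|\le k^{1/8}).
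\]
\end{lemma}

\begin{proof}
Suppose that $p$ and the $x_m$ exist. Put $t_m=\arcsin x_m$ and
\[
P(t)=p(\sin t)\Big(\frac{\sin kt}{kt}\Big)^3,\qquad P^*=\sup_{\mathbb R}|P| .
\]
This function has exponential type at most $4k$, so $|P'|\le4kP^*$. Since $k|t_m|\ge\eta|m|/3$ and $|G(x_m)|\le1$, we have
\[
|P(t_m)|\le1+\tfrac14(3/\eta)^{1/4}\le3 .
\]
For $|t|\ge\frac12\ell k^{1/8}$ we have $|P(t)|\le Ck^{1/4-3/8}\le1$. Every other real $t$ lies within $2\ell$ of some $t_m$. Hence $P^*\le3+8\eta P^*$, and so $P^*\le4$. As $|t_1-t_2|\le2\ell$, this gives $|P(t_1)-P(t_2)|\le32\eta<1$.

On the other hand $p(x_1)\ge0.7$ and $p(x_2)\le-0.7$, and the second factor of $P$ is at least $0.99$ at $t_1$ and $t_2$. This is a contradiction.
\end{proof}

\begin{proposition}\label{mismatch}
If the black element satisfies Assumption \ref{local}, then $\rho\ge ck^{\gamma_r}$ for all $k\ge2$.
\end{proposition}

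\begin{proof}
Since $\rho\ge1$, we may assume that $k$ is large. We may also assume that $\rho\le k^{\gamma_r}$.

Let $G$ be a packet or the dipole. By \eqref{rho} and Lemma \ref{white}, there is an admissible $\bv$ on $K$ with trace $(f_G,0)$ on $\Sigma$ and energy at most $C\rho\omega/k$. The first component of $\Pi\bv$ restricts to a single polynomial $p_G\in\PP_k$ on all of $\Sigma$. By the trace theorem and \eqref{sob},
\begin{equation}\label{key}
\frac{(\osc_\Sigma p_G)^2}{\log k}+\sum_{j=0}^r\int_\Sigma|f_G^{(j)}-p_G^{(j)}|^2\,d\mu_j\le C\rho\,\frac\omega k .
\end{equation}
We use three ranges of frequencies.

\emph{High frequencies bound $\mu_1,\dots,\mu_r$ from above.} Let $r\ge1$, and take the two packets on $I_m$ with $\omega=\xi_m$ and $\varphi\in\{0,\pi/2\}$. The right-hand side of \eqref{key} is at most $Ck^{5/8}$, so $\osc_\Sigma p_G\le k^{3/8}$. For $1\le j\le r$, \eqref{MB} and \eqref{xim} give
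\[
|p_G^{(j)}|\le Ck^{j+3/8}\le Ck^{-1/16}\xi_m^j\quad\text{on }J_m .
\]
On $J_m$ the squares of the $j$-th derivatives of the two packets add up to $\xi_m^{2j}$. Hence the two functions $|f_G^{(j)}-p_G^{(j)}|^2$ add up to at least $\frac12\xi_m^{2j}$ there. Adding the two instances of \eqref{key}, we find
\begin{equation}\label{muj}
\xi_m^{2j}\mu_j(J_m)\le C\rho\,\xi_m/k\qquad(1\le j\le r).
\end{equation}

\emph{Intermediate frequencies bound $\mu_0$ from below.} Put $\Lambda=1$ if $r=0$ and $\Lambda=\Lambda_0\rho^2$ if $r\ge1$, with a constant $\Lambda_0\ge1$ to be chosen. By \eqref{xim}, $\omega=\xi_m/\Lambda$ is at least $k^{9/8}$ for large $k$. Take a packet on $J_m$ with this frequency. Lemmas \ref{black} and \ref{white}, together with \eqref{rho} and \eqref{muj}, give
\[
\frac{c\,\xi_m}{k\Lambda\rho}\le\frac{\lo_w(\tilde f_G)}{\rho}\le\up_b(\tilde f_G)\le C\mu_0(J_m)+\frac{C\rho\,\xi_m}{k\Lambda^2}+1 .
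\]
The constants do not depend on $\Lambda_0$. The middle term on the right is absent if $r=0$. If $r\ge1$, we fix $\Lambda_0$ so large that this term is at most a third of the left-hand side. The left-hand side is at least $ck^{1/16}$, so it also absorbs the last term. Therefore
\begin{equation}\label{mu0}
\mu_0(J_m)\ge\frac{\beta}{\sqrt{|m|}}\quad(1\le|m|\le k^{1/8}),\qquad\text{where }\beta=\frac{c\sqrt k}{\Lambda\rho}.
\end{equation}

\emph{The lowest frequency bounds $\beta$ from above.} Let $G$ be the dipole. By \eqref{key} and \eqref{mu0}, each $J_m$ contains a point $x_m$ with
\[
|f_G(x_m)-p_G(x_m)|^2\le C_*\rho\sqrt{|m|}/\beta ,
\]
for a constant $C_*$. Suppose that $\beta\ge25C_*\rho$. Since $f_G-G$ is negligible, we get $|p_G(x_m)-G(x_m)|\le\frac14|m|^{1/4}$. In particular $|p_G(x_1)|\le2$, and \eqref{key} gives $\|p_G\|_\infty\le2+C\sqrt{\rho\log k}\le k^{1/4}$. This contradicts Lemma \ref{sample}.

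Thus $\beta\le25C_*\rho$, that is, $\Lambda\rho^2\ge c\sqrt k$. This means $\rho^2\ge c\sqrt k$ if $r=0$, and $\rho^4\ge c\sqrt k$ if $r\ge1$.
\end{proof}

\begin{theorem}\label{lower}
Consider the meshes of Section \ref{mesh} with multiplicity scaling. Let Assumption \ref{local} hold on the elements with hanging nodes; the other stabilizations are arbitrary. Let Assumption \ref{primal} hold, with fewer than $H/(4h)$ additional constraints on at least one subdomain edge. Then, for all $k\ge2$,
\[
\kappa\ge ck^{1/4}\quad\text{if }r=0,\qquad\kappa\ge ck^{1/8}\quad\text{if }r\ge1,
\]
where $c>0$ depends only on $r$ and $A$.
\end{theorem}

\begin{proof}
Let $\Gamma_{ij}$ be such an edge, and let $\rho_*$ be the smallest mismatch among its $H/(2h)$ hanging nodes. By Proposition \ref{mismatch} it suffices to show that $\kappa\ge\rho_*/4$. This is clear if $\rho_*=1$.

Otherwise the same quotient in \eqref{rho} is at least $\rho_*$ at $H/(4h)$ or more of the nodes. Name the subdomains so that its denominator refers to $\Omega_i$. We then have functions $0\ne f_n\in\mathcal F$, one for each of these nodes, with $\lo_j(f_n)\ge\rho_*\up_i(f_n)$. Their supports do not overlap, and they outnumber the additional constraints. Hence there is a nonzero trace $\bg=\sum_n\alpha_nf_n\mathbf t$, with $\mathbf t$ the unit tangent, on which all additional constraints vanish. The other primal unknowns vanish on $\bg$ by the definition of $\mathcal F$.

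Different nodes of $\Gamma_{ij}$ involve different elements. Adding local minimizers in $\Omega_i$, and restricting the minimizer in $\Omega_j$, we obtain
\[
s_i(\bg)\le\sum_n\alpha_n^2\,\up_i(f_n),\qquad s_j(\bg)\ge\sum_n\alpha_n^2\,\lo_j(f_n)\ge\rho_*s_i(\bg).
\]
Let $\bw^{(i)}=\bg$ and let the other components of $\bw$ vanish. Then $\bw\in\Vt_{\Gamma,B}$, and $E_D\bw=\bg/2$ on both sides of $\Gamma_{ij}$. Lemma \ref{norm} gives $\kappa\ge s_j(\bg)/(4s_i(\bg))\ge\rho_*/4$.
\end{proof}

\begin{remark}
Without additional constraints the proof uses only the three elements $K$, $K_+$, $K_-$. It therefore applies to any decomposition whose interface contains this configuration once inside a subdomain edge.
\end{remark}

\begin{remark}
The bound on the masses enters only through Lemma \ref{black}. In particular the bound $ck^{1/4}$ holds for the dofi-dofi form at Gauss--Lobatto nodes with any positive multiplier $\tau_K$, even an exponentially large one. If $\tau_K\le k$, Assumption \ref{local} holds. If $\tau_K>k$, then \eqref{mu0} holds directly with $\beta=k$, because every $J_m$ contains a node for large $k$, and the last step of the proof excludes $\rho\le k^{1/4}$.
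\end{remark}

\section{Attaining the exponents}

Parametrize each edge $e$ of $K$ by the arclength $s=|e|\sin^2(\theta/2)$, $0\le\theta\le\pi$, and set
\begin{align*}
X_0(u)&=\sum_e\int_0^\pi|u|^2\,d\theta=\sum_e\int_e\frac{|u|^2\,ds}{\sqrt{s(|e|-s)}},\\
X_1(u)&=\sum_e\int_0^\pi|\partial_\theta u|^2\,d\theta=\sum_e\int_e\sqrt{s(|e|-s)}\,|\partial_su|^2\,ds .
\end{align*}
For $r\in\{0,1\}$ we choose
\begin{equation}\label{choice}
\cS^K=\cS_0^K+
\begin{cases}
kX_0&\text{if $K$ has no hanging node},\\
k^{3/4}X_0&\text{if $K$ has a hanging node and }r=0,\\
k^{5/8}X_0+k^{-7/8}X_1&\text{if $K$ has a hanging node and }r=1.
\end{cases}
\end{equation}
The interior part may be any form with $\cS_0^K(\bv)\le C_0(h^{-2}\|\bv\|_{0,K}^2+|\bv|_{1,K}^2)$. It may even be zero, since a field with zero trace and zero projection has zero interior moments. These stabilizations satisfy Assumption \ref{local} with $A=3$. In this section the constants depend only on $C_0$.

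\begin{lemma}\label{cheb}
Let $u\in\mathbb B_k(\partial K)$, and let $c_n$ be its Chebyshev coefficients on one edge. Then
\[
|u|_{1/2,\partial K}^2\le C\sqrt{X_0(u)X_1(u)}\le CkX_0(u),\qquad
\sum_nnc_n^2+\frac1kX_1(u)\le C|u|_{1/2,\partial K}^2 .
\]
\end{lemma}

\begin{proof}
Join the edge parameters into a periodic parametrization $x(\theta)$ of $\partial K$. We claim that
\[
\frac{|x'(\theta)|\,|x'(\phi)|}{|x(\theta)-x(\phi)|^2}\le\frac{C}{\operatorname{dist}(\theta,\phi)^2}.
\]
On one edge the left-hand side is $\sin\theta\sin\phi/(\cos\theta-\cos\phi)^2\le1/(4\sin^2\frac{\theta-\phi}2)$. On adjacent edges, with both parameters measured from the common vertex, it is at most $C\theta\phi/(\theta^2+\phi^2)^2$. In the other cases it is bounded. So $|u|_{1/2,\partial K}^2$ is bounded by a constant times the squared periodic $H^{1/2}$ seminorm in $\theta$. By Fourier series this is at most $C\sqrt{X_0X_1}$. Each edge contributes $\frac\pi2\sum_nn^2c_n^2$ to $X_1$, whence $X_1\le k^2X_0$.

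For the second estimate, scale the edge to $[-1,1]$. After subtracting a constant, $u$ has a compactly supported extension to $\mathbb R^2$ with Dirichlet integral at most $C|u|_{1/2,\partial K}^2$. Its composition with $z\mapsto\frac12(z+z^{-1})$ has the same Dirichlet integral on the unit disc, and has boundary values $\sum_nc_n\cos n\theta$. This integral is therefore at least $\pi\sum_nnc_n^2$. The bound on $X_1$ follows from $n\le k$.
\end{proof}

\begin{lemma}\label{dual}
Let $u$ be a component of $\bv-\Pi\bv$, where $\bv\in\mathbf W^K$. Then $X_0(u)\le Ck^{-1/2}|u|_{1,K}^2$. If $K$ has no hanging node, then $X_0(u)\le Ck^{-1}|u|_{1,K}^2$.
\end{lemma}

\begin{proof}
Scale $K$ to $(-1,1)^2$ and let $d$ be the distance to its four corners. We first show, by a weighted Aubin--Nitsche argument, that
\begin{equation}\label{AN}
\|d^{-1/2}u\|_{0,K}\le Ck^{-1}|u|_{1,K}.
\end{equation}
Let $F=u/d\in L^{3/2}(K)$, with mean $\bar F$, and let $z$ solve $-\Delta z=F-\bar F$ with $\partial_nz=0$. Even reflections turn this into a periodic problem, and turn $d$ into a Muckenhoupt $A_2$ weight. Calder\'on--Zygmund operators are bounded on $L^2$ with such a weight \cite{CF}. Hence $\|d^{1/2}D^2z\|_0\le C\|d^{1/2}F\|_0=C\|d^{-1/2}u\|_0$.

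Let $\bq\in[\PP_{k-1}]^2$ be the tensor Legendre expansion of $\nabla z$, truncated at degree $\lfloor(k-1)/2\rfloor$ in each variable. The Legendre equation and the inequalities $1-x^2\le2d$ and $1-y^2\le2d$ give
\[
\|\nabla z-\bq\|_0^2\le\frac C{k^2}\int_K\big((1-x^2)|\partial_x\nabla z|^2+(1-y^2)|\partial_y\nabla z|^2\big)\le\frac C{k^2}\|d^{-1/2}u\|_0^2 .
\]
The regularized Poincar\'e operator $R:[L^2(K)]^2\to H^1(K)$ of \cite{CM} is bounded, satisfies $\nabla R\nabla z=\nabla z$, and maps $[\PP_{k-1}]^2$ into $\PP_k$. Thus $|z-R\bq|_1\le C\|\nabla z-\bq\|_0$. Since $u$ has zero mean and $\nabla u$ is orthogonal to $\nabla\PP_k$,
\[
\|d^{-1/2}u\|_0^2=\int_K\nabla(z-R\bq)\cdot\nabla u\le Ck^{-1}\|d^{-1/2}u\|_0\,|u|_1 .
\]
This proves \eqref{AN}.

Now let $\delta$ be the distance to all vertices of $K$, hanging nodes included. For $0<\varepsilon\le\frac14$ we claim that
\begin{equation}\label{wtrace}
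X_0(u)\le C\int_{\partial K}\delta^{-1/2}u^2\le C\Big(\varepsilon^{1/2}|u|_{1,K}^2+\varepsilon^{-1/2}\int_K\frac{u^2}{\delta+\varepsilon}\Big).
\end{equation}
On a sector $D$ of radius $\varepsilon$ about a vertex, the trace embedding into $L^6$, H\"older's inequality and scaling bound the boundary integral by $C(\varepsilon^{1/2}|u|_{1,D}^2+\varepsilon^{-3/2}\|u\|_{0,D}^2)$. Divide the rest of $K$ into dyadic annular sectors and one region of unit size. On such a set $D$, where $\delta$ is comparable to some $t\ge\varepsilon$, the multiplicative trace inequality bounds the boundary integral by
\[
Ct^{-1/2}\big(\|u\|_{0,D}|u|_{1,D}+t^{-1}\|u\|_{0,D}^2\big)\le C\big(\varepsilon^{1/2}|u|_{1,D}^2+\varepsilon^{-1/2}t^{-1}\|u\|_{0,D}^2\big).
\]
Summation proves \eqref{wtrace}.

Without hanging nodes we have $\delta=d$, and we use \eqref{AN} with $\varepsilon=1/(4k^2)$. In general we take $\varepsilon=1/(4k)$ and use $\|u\|_0\le Ck^{-1}|u|_1$, which also follows from \eqref{AN}.
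\end{proof}

Put $\sigma_i=1$ for white subdomains and $\sigma_i=k^{\gamma_r}$ for black ones. The next lemma is a version of \cite[Lemma 5.2]{BS} with explicit dependence on $k$.

\begin{lemma}\label{equiv}
For the stabilizations \eqref{choice} and every $\bg\in\mathbf V_\Gamma^{(i)}$ with zero net flux,
\[
c\,\sigma_i^{-1}|\bg|_{1/2,\partial\Omega_i}^2\le s_i(\bg)\le C\sigma_i\,|\bg|_{1/2,\partial\Omega_i}^2 .
\]
\end{lemma}

\begin{proof}
Note that $k^{5/8}X_0+k^{-7/8}X_1\ge2k^{-1/8}\sqrt{X_0X_1}$. Applying Lemmas \ref{cheb} and \ref{dual} to $\bv-\Pi\bv$ in each of the three cases of \eqref{choice}, we obtain
\begin{equation}\label{elem}
c\,\sigma_i^{-1}|\bv|_{1/2,\partial K}^2\le a_h^K(\bv,\bv)\le C\sigma_i|\bv|_{1,K}^2\qquad(\bv\in\mathbf W^K,\ K\subset\Omega_i).
\end{equation}
Replace the minimizer for $s_i(\bg)$ by the harmonic extension of its trace in each element. The trace theorem on $\Omega_i$ and \eqref{elem} then give the lower bound.

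For the upper bound it suffices, by \eqref{elem}, to find an admissible extension $\bv$ of $\bg$ with $|\bv|_{1,\Omega_i}\le C|\bg|_{1/2,\partial\Omega_i}$. Start from a divergence free extension $\bu$ with this bound. Triangulate each element from its center. Let $\varphi_z$ be the hat functions and $\bu_1$ the piecewise linear Cl\'ement interpolant of $\bu$, and put $\bu_z=\varphi_z(\bu-\bu_1)$. Then
\begin{equation}\label{clem}
|\bu_1|_1^2+h^{-2}\|\bu-\bu_1\|_0^2+\sum_z|\bu_z|_1^2\le C|\bu|_1^2 .
\end{equation}

Let $z$ be a vertex on $\partial\Omega_i$, and let $e_\pm\subset\partial\Omega_i$ be the two edges that meet there. On $e_\pm$ the function $\bu_z$ is a polynomial of degree at most $k+1$ that vanishes at the far end. Define $\by_z$ on the edges of the polygonal mesh as follows. It equals $\bu_z$ on $e_\pm$. On the interior edge issuing from $z$, if there is one, it is the affine copy of $\bu_z|_{e_+}$. It vanishes on all other edges.

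On a polygon, the squared $H^{1/2}$ norm is equivalent to the sum of the squared edge norms and of the integrals $\int_0^1|y_e(t)-y_{e'}(t)|^2\,dt/t$, where adjacent edges $e,e'$ are parametrized affinely from their common vertex \cite[Section 1.5.2]{Gr}. Each of these terms for $\by_z$ either vanishes or equals one of the terms for $\bu_z$ on the boundary of the support of $\varphi_z$. Hence $\|\by_z\|_{1/2,\partial K}\le C|\bu_z|_1$. The sum $\by=\sum_z\by_z$ equals $\bg-\bu_1$ on $\partial\Omega_i$, and
\begin{equation}\label{ybound}
\sum_K\|\by\|_{1/2,\partial K}^2\le C|\bu|_1^2 .
\end{equation}

We make two corrections on each interior edge $e$. First we subtract $\mathbf c\,(T_{k+1}-T_{k-1})$, where $\mathbf c$ is the coefficient of the Chebyshev polynomial $T_{k+1}$ in $\by|_e$. This lowers the degree to $k$ and keeps the endpoint values. By Lemma \ref{cheb} in degree $k+1$, we have $k|\mathbf c|^2\le C|\by|_{1/2,\partial K}^2$, and the zero extension of $T_{k+1}-T_{k-1}$ has squared norm at most $Ck$. So \eqref{ybound} is preserved. Second, we add a multiple of the quadratic edge bubble, so that $\bu_1+\by$ has the same mean on $e$ as $\bu$. Its amplitude is at most $Ch^{-1/2}\|\bu-\bu_1-\by\|_{0,e}$. By \eqref{clem} and the trace inequality, \eqref{ybound} is again preserved.

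Now $\bu_1+\by$ has degree at most $k$ on every edge, equals $\bg$ on $\partial\Omega_i$, and has zero net flux through every $\partial K$. Its divergence free extensions into the elements form the required field $\bv$.
\end{proof}

\begin{theorem}\label{upper}
Consider the meshes of Section \ref{mesh} with multiplicity scaling, and let Assumption \ref{primal} hold. For the stabilization \eqref{choice} of order $r\in\{0,1\}$,
\[
\kappa\le Ck^{\gamma_r}\Big(1+\log\frac{Hk^2}h\Big)^2 ,
\]
where $C$ is independent of $k$, $H$, $h$ and $N$. If $N=2$, then $\kappa\le Ck^{\gamma_r}$.
\end{theorem}

\begin{proof}
Let $\bw\in\Vt_{\Gamma,B}$ and $L=1+\log(Hk^2/h)$. Define $\bz^{(i)}$ on $\partial\Omega_i$ as $\bw^{(j)}$ on each $\Gamma_{ij}$, and as zero on $\partial\Omega$. The primal constraints imply that $\bz^{(i)}$ is continuous and has zero net flux. Moreover,
\begin{equation}\label{avg}
(E_D\bw)^{(i)}=\tfrac12(\bw^{(i)}+\bz^{(i)}).
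\end{equation}

Let $\bz_H$ be linear on each side of $\Omega_i$ and equal to $\bz^{(i)}$ at the corners. Put $o_j^2=\sum_l(\osc_{\Gamma_{ij}}w_l^{(j)})^2$. Then $|\bz_H|_{1/2,\partial\Omega_i}^2\le C\sum_jo_j^2$. On $\Gamma_{ij}$, Markov's inequality gives $|\bz^{(i)}-\bz_H|\le Co_j\min\{1,k^2t/h\}$, where $t$ is the distance to the endpoints. Hence $\int_{\Gamma_{ij}}|\bz^{(i)}-\bz_H|^2/t\le CLo_j^2$. The zero extension of $(\bz^{(i)}-\bz_H)|_{\Gamma_{ij}}$ therefore has squared seminorm at most $C(|\bw^{(j)}|_{1/2,\Gamma_{ij}}^2+Lo_j^2)$. With \eqref{sob} we arrive at the usual edge estimate
\begin{equation}\label{glue}
|\bz^{(i)}|_{1/2,\partial\Omega_i}^2\le CL^2\sum_j|\bw^{(j)}|_{1/2,\partial\Omega_j}^2 .
\end{equation}
The sum runs only over the subdomains that share a side with $\Omega_i$, and does not include $\Omega_i$ itself. They have the opposite color, so $\sigma_i\sigma_j=k^{\gamma_r}$. Lemma \ref{equiv} gives
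\[
s_i(\bz^{(i)})\le Ck^{\gamma_r}L^2\sum_js_j(\bw^{(j)}).
\]
We sum over $i$ and conclude by \eqref{avg} and Lemma \ref{norm}.

If $N=2$, then $\bz^{(i)}$ is $\bw^{(j)}$ composed with the reflection in $\Gamma$. The two seminorms in \eqref{glue} are then equal, and the factor $L^2$ is not needed.
\end{proof}

\begin{remark}
The exponent $1/4$ is attained by a diagonal stabilization. On $\mathbb B_k(\partial K)$, the form $kX_0/\pi$ agrees within a factor $2$ with the sum of the squared values at the nodes $\theta=n\pi/k$. With these nodes as degrees of freedom, \eqref{choice} for $r=0$ can therefore be replaced by the boundary dofi-dofi form, multiplied by $k^{-1/4}$ on the elements with hanging nodes.
\end{remark}

\begin{remark}\label{nonlocal}
Locality cannot be dropped from Theorem \ref{lower}. If the elements with hanging nodes use the nonlocal form $|\cdot|_{1/2,\partial K}^2$ instead, then \eqref{elem} holds with $\sigma_i=1$. The same proof gives $\kappa\le CL^2$, in agreement with \eqref{known}.
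\end{remark}

\section{Conclusions}

We have shown that, on square meshes with hanging nodes on the interface, no stabilization satisfying Assumption \ref{local} makes the BDDC preconditioner of \cite{BS} polylogarithmic in the degree. The optimal exponent is $1/4$ without tangential derivatives, and $1/8$ with any fixed positive number of them. A polylogarithmic bound on these meshes thus requires a stabilization outside this class, a different scaling, or a number of primal constraints per edge at least proportional to $H/h$.

The results are asymptotic in $k$, and we have not tried to optimize the constants. They do not cover deluxe scaling. It remains open whether the exponents $1/4$ and $1/8$ can also be attained on all polygonal meshes that satisfy the assumptions of \cite{BS}.

\begin{thebibliography}{99}

\bibitem{Ai} M.~Ainsworth. A preconditioner based on domain decomposition for $h$-$p$ finite-element approximation on quasi-uniform meshes. \emph{SIAM J. Numer. Anal.}, 33:1358--1376, 1996.

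\bibitem{BCMP} I.~Babu\v{s}ka, A.~Craig, J.~Mandel, and J.~Pitk\"aranta. Efficient preconditioning for the $p$-version finite element method in two dimensions. \emph{SIAM J. Numer. Anal.}, 28:624--661, 1991.

\bibitem{basic} L.~Beir\~ao da Veiga, F.~Brezzi, A.~Cangiani, G.~Manzini, L.~D. Marini, and A.~Russo. Basic principles of virtual element methods. \emph{Math. Models Methods Appl. Sci.}, 23:199--214, 2013.

\bibitem{BDR} L.~Beir\~ao da Veiga, F.~Dassi, and A.~Russo. High-order virtual element method on polyhedral meshes. \emph{Comput. Math. Appl.}, 74:1110--1122, 2017.

\bibitem{BLR} L.~Beir\~ao da Veiga, C.~Lovadina, and A.~Russo. Stability analysis for the virtual element method. \emph{Math. Models Methods Appl. Sci.}, 27:2557--2594, 2017.

\bibitem{BLV} L.~Beir\~ao da Veiga, C.~Lovadina, and G.~Vacca. Divergence free virtual elements for the Stokes problem on polygonal meshes. \emph{ESAIM Math. Model. Numer. Anal.}, 51:509--535, 2017.

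\bibitem{BPP} S.~Bertoluzza, M.~Pennacchio, and D.~Prada. BDDC and FETI-DP for the virtual element method. \emph{Calcolo}, 54:1565--1593, 2017.

\bibitem{BDZS} T.~Bevilacqua, F.~Dassi, S.~Zampini, and S.~Scacchi. BDDC preconditioners for virtual element approximations of the three-dimensional Stokes equations. \emph{SIAM J. Sci. Comput.}, 46, 2024. arXiv:2304.09770.

\bibitem{BKL} T.~Bevilacqua, A.~Klawonn, and M.~Lanser. Adaptive and frugal BDDC coarse spaces for virtual element discretizations of a Stokes problem with heterogeneous viscosity. arXiv:2409.02860, 2024.

\bibitem{BKLW} T.~Bevilacqua, A.~Klawonn, M.~Lanser, and A.~Wasiak. Two-level additive Schwarz preconditioners with GDSW coarse spaces for high-order discretizations in 2D. arXiv:2610.18502, 2026.

\bibitem{BS} T.~Bevilacqua and S.~Scacchi. BDDC preconditioners for divergence free virtual element discretizations of the Stokes equations. arXiv:2207.01361, 2022.

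\bibitem{Boas} R.~P. Boas. \emph{Entire Functions}. Academic Press, 1954.

\bibitem{BrS} S.~C. Brenner and L.-Y. Sung. Lower bounds for nonoverlapping domain decomposition preconditioners in two dimensions. \emph{Math. Comp.}, 69:1319--1339, 2000.

\bibitem{CMM} A.~Chernov, C.~Marcati, and L.~Mascotto. $p$- and $hp$- virtual elements for the Stokes problem. arXiv:2006.10644, 2020.

\bibitem{CF} R.~R. Coifman and C.~Fefferman. Weighted norm inequalities for maximal functions and singular integrals. \emph{Studia Math.}, 51:241--250, 1974.

\bibitem{CM} M.~Costabel and A.~McIntosh. On Bogovski\u{\i} and regularized Poincar\'e integral operators for de Rham complexes on Lipschitz domains. \emph{Math. Z.}, 265:297--320, 2010.

\bibitem{Do} C.~R. Dohrmann. A preconditioner for substructuring based on constrained energy minimization. \emph{SIAM J. Sci. Comput.}, 25:246--258, 2003.

\bibitem{Gr} P.~Grisvard. \emph{Elliptic Problems in Nonsmooth Domains}. Pitman, 1985.

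\bibitem{LW} J.~Li and O.~Widlund. BDDC algorithms for incompressible Stokes equations. \emph{SIAM J. Numer. Anal.}, 44:2432--2455, 2006.

\bibitem{MS} J.~Mandel and B.~Soused\'{\i}k. BDDC and FETI-DP under minimalist assumptions. \emph{Computing}, 81:269--280, 2007.

\bibitem{Ma18} L.~Mascotto. Ill-conditioning in the virtual element method: stabilizations and bases. arXiv:1705.10581, 2017.

\bibitem{Ma23} L.~Mascotto. The role of stabilization in the virtual element method: a survey. arXiv:2304.10968, 2023.

\bibitem{MBM} J.~Meng, L.~Beir\~ao da Veiga, and L.~Mascotto. Stability and interpolation properties for Stokes-like virtual element spaces. arXiv:2207.09844, 2022.

\bibitem{WRR} P.~Wriggers, W.~T. Rust, and B.~D. Reddy. A virtual element method for contact. \emph{Comput. Mech.}, 58:1039--1050, 2016.

\end{thebibliography}

\end{document}
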